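# When Is a Linear Estimator Exactly Minimax for a Quartic Loss Function?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A signal $\theta$ is observed in Gaussian white noise, and a linear function $L(\theta)$ is to be estimated under *quartic* loss. The second and fourth moments of the signal are bounded in terms of a symmetric convex set $\Theta$ and a kurtosis parameter $\kappa$. We give an explicit necessary and sufficient condition for the best linear estimator to be minimax among *all* estimators. It holds on a whole neighbourhood of the Gaussian value $\kappa=3$, for instance for $1.66\le\kappa\le5.19$ when $\Theta$ is the unit ball. Where it fails by a margin $\delta$, the gain from non-linear estimators is exponentially small in $1/\delta$. The criterion extends to all even powers. It also yields convex bodies on which linear estimators are asymptotically minimax for $\ell_4$ loss.

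## 1 Introduction

Suppose that we observe a path of the process

$$dY(t)=\theta(t)dt+dW(t),\qquad 0\le t\le1, \tag{1.1}$$

with $W$ a standard Wiener process, and wish to estimate a linear function $L(\theta)$. For $\theta$ in a symmetric convex set $\Theta$, the best estimator of the form $\langle m,Y\rangle=\int m\,dY$ was found by Ibragimov and Hasminski [9] for quadratic loss and by Helmes and Srinivasan [8] for quartic loss. In the quartic case

$$m=\frac zw\,L(\theta^*)\,\theta^*,\qquad w=1+z\|\theta^*\|^2, \tag{1.2}$$

where $\theta^*\in\Theta$ is a hardest signal and $z$ is the positive root of

$$z^3-z^2+\|\theta^*\|^{-2}\Big(z-\frac\kappa3\Big)=0 \tag{1.3}$$

with $\kappa=1$. Both papers show that the linear minimax risk is within a constant factor of the minimax risk; for later results of this kind cf. [4], [7], [10]. We ask when the two risks are *equal*.

A linear estimator uses the hypothesis $\theta\in\Theta$ only through the second and fourth powers of its bias. It is therefore natural to let $\theta$ be random and to assume only that, for linear functions $f$,

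$$Ef(\theta)^2\le\sup_\Theta f^2,\qquad Ef(\theta)^4\le\kappa\,\sup_\Theta f^4 . \tag{1.4}$$

For $\kappa=1$ every linear estimator has the same maximal risk as in [8], and for every $\kappa\ge1$ the best one has the form (1.2), (1.3). For $\kappa=3$ it is exactly minimax, because a Gaussian prior is least favourable. One might expect this to be the only such case. We prove instead that it is exactly minimax *if and only if*

$$|\rho|\le1,\qquad\text{where}\qquad\rho=\frac{(z-1)\,e^{3w/2}}{1+(3w-1)z}. \tag{1.5}$$

The familiar instances of exact linear minimaxity, such as Pinsker's theorem [11], rest on Gaussian priors. Elsewhere the known results are negative. Sacks and Strawderman [12] improved on linear minimax estimators in pointwise regression under quadratic loss. Donoho and Johnstone [5] showed that, on $\ell_p$ balls with $\ell_q$ loss, linear estimators are asymptotically minimax only for $p=q=2$, apart from degenerate regimes.

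The work closest to ours concerns Bayes estimators. Akyol, Viswanatha and Rose [1] expressed their linearity under an even power loss as a differential equation for the characteristic function. Barnes, Dytso, Liu and Poor [2, Theorem 12], [3] discovered that a Gaussian density modulated by a cosine, with frequency given by a zero of a Hermite polynomial, has a linear Bayes estimator. In the quartic case our least favourable priors are theirs. The new point is that these priors are exactly numerous enough to match all the moments on which a linear risk depends. The minimax criterion, its multivariate version and the behaviour at its boundary also appear to be new.

Section 2 solves the linear problem and derives two identities. Section 3 proves the criterion in finite dimensions for every even power, and Section 4 extends it to model (1.1). Section 5 estimates the gain from non-linear estimators when (1.5) barely fails. Section 6 contains examples.

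## 2 Preliminaries and Notations

Let $H$ be $R^p$ or $L_2[0,1]$. We observe $\langle u,Y\rangle=\langle u,\theta\rangle+W(u)$, $u\in H$, where $W$ is a centred Gaussian process with covariance $\langle u,u'\rangle$, independent of $\theta$. The set $\Theta\subset H$ is symmetric, convex, closed and bounded. The function $L\ne0$ is linear on $V=\operatorname{span}\Theta$ and continuous on $\Theta$. Such a function is weakly continuous on $\Theta$, because its upper and lower level sets are closed and convex.

The loss is $(L(\theta)-T)^{2k}$. We write $Z$ for an independent standard normal variable and $\varphi$ for its density. Fix a symmetric random variable $\xi$ with $E\xi^2=1$ and $E\xi^{2k}<\infty$. Let $\Gamma$ be the class of priors on $V$ such that

$$Ef(\theta)^{2n}\le E\xi^{2n}\,\sup_\Theta f^{2n},\qquad n=1,\dots,k, \tag{2.1}$$

for every linear $f$ on $V$ that is continuous on $\Theta$. For $k=2$ this is (1.4) with $\kappa=E\xi^4$. We denote by $R_L$ and $R_N$ the minimax risks over $\Gamma$ of linear estimators and of all estimators.

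Put $b(u)=\sup_\Theta|L(\theta)-\langle u,\theta\rangle|$ and $r(b,s)=E(b\xi+sZ)^{2k}$. The function $L(\theta)-\langle u,\theta\rangle+t\|u\|$ is convex in $u$, and it is affine and weakly continuous in $\theta$ on the weakly compact set $\Theta$. Fan's minimax theorem [6] therefore allows $\inf_u$ and $\max_\theta$ to be interchanged:

$$\inf_u\{b(u)+t\|u\|\}=\Omega(t):=\max\{L(\theta):\theta\in\Theta,\ \|\theta\|\le t\},\qquad t\ge0 . \tag{2.2}$$

The first lemma adapts the hardest one-dimensional subfamily argument of [4], [8], [9].

**Lemma 2.1** *The maximal risk of $\langle u,Y\rangle$ over $\Gamma$ is $r(b(u),\|u\|)$, and it has a unique minimum point $m$. The numbers $b=b(m)$, $s=\|m\|$ and $a=r_s(b,s)/r_b(b,s)$ are positive (subscripts denote partial derivatives). The point $\theta^*=am/s$ lies in $\Theta$, and $L(\theta^*)-\langle m,\theta^*\rangle=b$.*

**Proof:** Expanding the power shows that the risk is at most $r(b(u),\|u\|)$. Equality holds for $\theta=\xi\theta_0$, where $\theta_0\in\Theta$ maximizes the bias. On the positive quadrant $r$ is strictly convex and strictly increasing in each variable. Hence the maximal risk is continuous, coercive and strictly convex in $u$, and $m$ exists and is unique.

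If $b=0$, then $b((1-t)m)=t\,b(0)$. As $r$ is even in its first variable, a small $t>0$ would lower the risk. So $b>0$.

Moving from $m$ towards any $u$ and using convexity, we get

$$r\big(b+t(b(u)-b),\ s+t(\|u\|-s)\big)\ge r(b,s),\qquad 0\le t\le1 .$$

Thus $m$ minimizes $b(u)+a\|u\|$. By (2.2) there is $\theta^*\in\Theta$ with $\|\theta^*\|\le a$ and $L(\theta^*)=b+as>0$. This forces $a>0$, and then $s>0$ since $r_s(b,0)=0$. Finally, the inequalities $L(\theta^*)-\langle m,\theta^*\rangle\le b$ and $\langle m,\theta^*\rangle\le as$ must both be equalities. $\diamond$

We normalize by $d=L(m)-\|m\|^2=bs/a$ and set

$$\sigma=\frac s{\sqrt d},\quad\beta=\frac b{\sqrt d},\quad w=1+\sigma^2,\quad X=\frac{L(\theta)-\langle m,\theta\rangle}{\sqrt d},\quad U=X-\frac{W(m)}{\sqrt d}.$$

The error of $\langle m,Y\rangle$ is $\sqrt d\,U$, and $R_L=d^kE(\beta\xi+\sigma Z)^{2k}$. Under every prior in $\Gamma$, the even moments of $X$ up to order $2k$ are at most those of $\beta\xi$. At the point $\theta_x=xm/\sqrt d=(x/\beta)\theta^*$ we have $X=x$.

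For a polynomial $f$ let $f^\flat(x)=Ef(x+iZ)$. This operation preserves degree and parity, and it is inverse to $f\mapsto Ef(\cdot+Z)$. Define

$$P(x)=E(x+\sqrt w\,Z)^{2k-1},\qquad Q(x)=P^\flat(x)=E(x+\sigma Z)^{2k-1},\qquad K(x,t)=Q(x-it)e^{itx}.$$

Gaussian integration by parts gives $(xP)^\flat=xQ-Q'$. Also $br_b=2kd^kE[\beta\xi\,Q(\beta\xi)]$ and $sr_s=2kd^k\sigma^2EQ'(\beta\xi)$. Since $sr_s/(br_b)=as/b=\sigma^2$, and since $\xi$ is symmetric,

$$E(xP)^\flat(\beta\xi)=0,\qquad EP^\flat(\beta\xi)=0 . \tag{2.3}$$

The zeros of $P$ are $x_j=i\sqrt w\,h_j$, $|j|\le k-1$. Here the $h_j=-h_{-j}$ are the zeros of the Hermite polynomial $He_{2k-1}(x)=E(x+iZ)^{2k-1}$, which are real and simple. Let

$$\lambda_j(x)=\frac{P(x)}{(x-x_j)P'(x_j)},\qquad G(t)=i\sum_j\frac{e^{itx_j}}{P'(x_j)} .$$

**Lemma 2.2** *For every polynomial $f$ and all real $x$ and $t$,*

$$\int f^\flat(y)\varphi(y-x_j)\,dy=f(x_j),\qquad\int K(y,t)\varphi(y-x_j)\,dy=0, \tag{2.4}$$

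$$e^{itx}=e^{-t^2/2}\sum_je^{itx_j}\lambda_j^\flat(x)+\int_0^tG(t-\tau)\,e^{(\tau^2-t^2)/2}K(x,\tau)\,d\tau . \tag{2.5}$$

**Proof:** Put $\psi_x(t)=e^{itx+t^2/2}=Ee^{it(x+iZ)}$ and $D=-i\,d/dt$. Differentiating under the expectation and shifting $Z$ gives

$$f(D)\psi_x(t)=f^\flat(x-it)\,\psi_x(t).$$

Apply $f(D)$ to the identity $\int\psi_y(t)\varphi(y-x_j)dy=e^{itx_j}$. The choice $t=0$ gives the first formula in (2.4), and the choice $f=P$ gives the second.

The function $\chi_j=\lambda_j(D)\psi_x$ solves

$$(D-x_j)\chi_j=\frac{e^{t^2/2}K(x,t)}{P'(x_j)},\qquad\chi_j(0)=\lambda_j^\flat(x).$$

Solve these first order equations and add the solutions. Since $\sum_j\lambda_j=1$, the result is (2.5). $\diamond$

**Lemma 2.3** *For $u\in H$ and $\theta\in V$,*

$$E_\theta\Big[U^{2k-1}e^{i\langle u,Y\rangle+\|u\|^2/2}\Big]=Q\Big(X-\frac{i\langle u,m\rangle}{\sqrt d}\Big)e^{i\langle u,\theta\rangle}. \tag{2.6}$$

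*Under a prior with $EX^{2k}<\infty$, the estimator $\langle m,Y\rangle$ is Bayes if and only if (2.6) has mean zero for every $u$.*

**Proof:** The weight $e^{iW(u)+\|u\|^2/2}$ shifts $W(m)$ by $i\langle u,m\rangle$, which gives (2.6). By convexity of the loss, $\langle m,Y\rangle$ is Bayes exactly when $E[U^{2k-1}\mid Y]=0$. It suffices to test this against the exponentials $e^{i\langle u,Y\rangle}$. $\diamond$

Lemmas 2.2 and 2.3 hold for any $m\in V$ with $L(m)-\|m\|^2>0$.

## 3 The Finite Dimensional Case

Let $H=R^p$, so that $L=\langle l,\cdot\rangle$ for some $l$. For $u=(l-m)/\sqrt d$, Eq. (2.6) becomes

$$E_\theta\Big[U^{2k-1}e^{it\langle u,Y\rangle+t^2\|u\|^2/2}\Big]=K(X,t). \tag{3.1}$$

Put $\varepsilon_j=E\lambda_j^\flat(\beta\xi)$. By symmetry $\varepsilon_j=\varepsilon_{-j}$ is real. The criterion is stated in terms of a combination of normal densities with imaginary means:

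$$q(x)=\sum_j\varepsilon_j\,\varphi(x-x_j)=\varphi(x)\sum_j\varepsilon_j\,e^{wh_j^2/2}\cos(\sqrt w\,h_jx). \tag{3.2}$$

**Theorem 3.1**

(i) *$R_N=R_L$ if and only if $q\ge0$ on the real line.*

(ii) *In that case the law of $\theta_x$, with $x$ drawn from $q$, is least favourable. Under every least favourable prior the symmetrized law of $X$ has density $q$.*

(iii) *For given $\Theta$ and $L$, the condition $q\ge0$ holds whenever the moments of $\xi$ up to order $2k$ are close enough to those of $Z$.*

**Proof:** *Step 1: $q$ has the same moments as $\beta\xi$ up to order $2k$.* A polynomial $f$ of degree at most $2k$ can be written as

$$f=\sum_jf(x_j)\lambda_j+(\alpha_0+\alpha_1x)P .$$

By (2.3) the last term contributes nothing to $Ef^\flat(\beta\xi)$. Hence, by (2.4),

$$Ef^\flat(\beta\xi)=\sum_j\varepsilon_jf(x_j)=\int f^\flat q .$$

Every polynomial of degree at most $2k$ is such an $f^\flat$. Thus $2k-1$ coefficients suffice to match $2k+1$ moments; the two missing equations are the optimality conditions (2.3).

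*Step 2: sufficiency.* If $q\ge0$, it is a probability density, and the law of $\theta_x=(x/\beta)\theta^*$ belongs to $\Gamma$ by Step 1. Under this prior $\langle m,Y\rangle$ has risk $R_L$. At $\theta=\theta_x$ the right side of (2.6) is $K(x,\langle u,m\rangle/\sqrt d)$, which has mean zero by (2.4). So $\langle m,Y\rangle$ is Bayes, and $R_N\ge R_L$.

*Step 3: necessity.* Suppose that $q$ takes a negative value. Choose an even, continuous, non-negative function of compact support whose integral against $q$ is negative. Periodize it with a long period and take a Fejér mean. After normalization this gives

$$F(x)=\sum_na_n\cos t_nx\ge0,\qquad\sum_n|a_n|=1,\qquad|t_n|\le t^*,\qquad\Delta:=-\int Fq>0 . \tag{3.3}$$

From any such $F$ we construct a better estimator. The positive constants $C$, $c$ below depend only on $k$, $w$, $\beta$ and the moments of $\xi$, and are locally uniform in these parameters.

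The functions $e^{itx_j}$ and $G(t)$ grow at most exponentially. Also $t^2-\tau^2\ge(t-\tau)^2$ for $\tau$ between $0$ and $t$. Hence (2.5) yields

$$F(x)=F_0(x)+\operatorname{Re}\int K(x,\tau)\,\nu(d\tau).$$

Here $F_0$ is a real even polynomial of degree at most $2k-2$ with coefficients bounded by $C$, and $\nu$ is a complex measure on $[-t^*,t^*]$ of total variation at most $C$. By Step 1 and (2.4),

$$EF_0(\beta\xi)=\int F_0\,q=\int Fq=-\Delta .$$

With $u=(l-m)/\sqrt d$ and $\eta>0$ define

$$g=\operatorname{Re}\int e^{i\tau\langle u,Y\rangle+\tau^2\|u\|^2/2}\,\nu(d\tau),\qquad T=\langle m,Y\rangle+\eta\sqrt d\,g .$$

Then $|g|\le S:=(1+C)e^{(t^*\|u\|)^2/2}$. By (3.1),

$$E_\theta[U^{2k-1}g]=F(X)-F_0(X)\ge-F_0(X).$$

If $\eta S\le1$, it follows that under every prior in $\Gamma$

$$E(U-\eta g)^{2k}\le E\big[(X+\sigma Z)^{2k}+2k\eta F_0(X)\big]+C\eta^2S^2 . \tag{3.4}$$

For $\eta\le c$, the even polynomial $E(x+\sigma Z)^{2k}+2k\eta F_0(x)$ has non-negative coefficients. Its mean can then only increase when $X$ is replaced by $\beta\xi$. So the maximal risk of $T$ is at most

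$$R_L-d^k\big(2k\eta\Delta-C\eta^2S^2\big).$$

Since $\Delta\le\int|q|$, we may take $\eta$ to be a small constant multiple of $\Delta/S^2$. This gives

$$1-\frac{R_N}{R_L}\ \ge\ c\,\Delta^2\exp\Big(-\frac{(t^*)^2\|l-m\|^2}d\Big)>0 . \tag{3.5}$$

*Step 4: uniqueness.* Let $R_N=R_L$ and take any least favourable prior. Then $\langle m,Y\rangle$ is Bayes and has risk $R_L$. So $X$ has the even moments of $\beta\xi$ up to order $2k$, and $EK(X,t)=0$ for all $t$ by (3.1). Both properties survive symmetrization, because $K(-x,t)=-K(x,-t)$. Integrating (2.5), we find that the symmetrized law has characteristic function $e^{-t^2/2}\sum_j\varepsilon_je^{itx_j}$, which is that of $q$.

*Step 5: proof of* (iii). The pair $(b,s)$ minimizes the strictly convex, coercive polynomial $r$ over the convex set of pairs that dominate some $(b(u),\|u\|)$. This set does not depend on $\xi$. Hence $b$, $s$, and with them $w$, $\beta$, $\varepsilon_j$, depend continuously on the moments of $\xi$. For Gaussian $\xi$ we have $a=s/b$, $\beta=1$ and $\varepsilon_j=\lambda_j(0)=\delta_{j0}$. So $q/\varphi\to1$ uniformly as the moments approach the Gaussian ones. $\diamond$

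For quartic loss the criterion becomes explicit.

**Theorem 3.2** *Let $k=2$. Then $z=1/\beta^2$ is the unique positive root of (1.3), and (1.2) holds. With $\rho$ as in (1.5), we have $R_N=R_L$ if and only if $|\rho|\le1$.*

**Proof:** The definitions give $\sigma^2=as/b=za^2$, $L(\theta^*)=bw$ and $s/a=zb$, which is (1.2). The first equation in (2.3) reads $\kappa\beta^4+3\beta^2\sigma^2=3\beta^2+3\sigma^2$, which is (1.3).

A positive root of (1.3) lies between $\kappa/3$ and $1$. For $\kappa\ge3$ it is unique because the left side increases on $[1,\infty)$. For $1\le\kappa<3$ it is unique because $z^2(1-z)/(z-\kappa/3)$ decreases on $(\kappa/3,1)$: its logarithmic derivative is at most $2/z-6<0$.

Finally, $P(x)=x^3+3wx$ and $\lambda_0^\flat(x)=1+(x^2-1)/(3w)$. With $\varepsilon=(z-1)/(3wz)<1$ we obtain $\varepsilon_0=1-\varepsilon$ and $\varepsilon_{\pm1}=\varepsilon/2$. Therefore

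$$q(x)=(1-\varepsilon)\,\varphi(x)\big(1+\rho\cos(\sqrt{3w}\,x)\big), \tag{3.6}$$

and Theorem 3.1 applies. $\diamond$

**Example 1.** Let $\Theta$ be the unit ball, as in Example 1 of [8]. Then $\|\theta^*\|=1$, $w=1+z$, and

$$\kappa=3(z^3-z^2+z),\qquad\rho=\frac{(z-1)\,e^{3(1+z)/2}}{1+2z+3z^2}.$$

Both are increasing in $z>1/3$. The equations $\rho=-1$ and $\rho=1$ give $z\approx0.6979$ and $z\approx1.2775$. So the linear estimator is exactly minimax if and only if $\kappa$ lies in a closed interval with endpoints approximately $1.652$ and $5.191$. This interval contains the kurtosis of the uniform law ($1.8$) and of the logistic law ($4.2$).

The least favourable priors found so far live on a line. The phenomenon persists when *all* mixed moments of a non-degenerate signal are prescribed.

**Theorem 3.3** *Let $\Sigma$ be positive definite. Let $\Pi_0$ be a symmetric law on $R^p$ whose mixed moments up to order $2k$ are close enough to those of $N(0,\Sigma)$. Then a linear estimator is minimax among all estimators, over the class of priors that share these moments with $\Pi_0$.*

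**Proof:** A linear estimator has constant risk on this class. It suffices to find one that is Bayes for some member of the class.

Let $m$ now minimize the linear risk under $\Pi_0$, and define $d$, $X$, $P$, $Q$, $x_j$ from this $m$. Limits will refer to the moments of $\Pi_0$ approaching the Gaussian ones. By strict convexity, $m\to\Sigma(I+\Sigma)^{-1}l$. In the limit $m=\Sigma(l-m)$, so $d>0$.

Let $v\in R^{p-1}$ be the coordinates of the projection of $\theta$ on $m^\perp$, in an orthonormal basis depending continuously on $m$. Then $\theta=\theta_X+Av$ for a matrix $A$. In the Gaussian limit $X$ is standard normal and independent of $v$, and $v$ has a non-degenerate normal law $\gamma$.

Optimality of $m$ means $E[U^{2k-1}\langle u,Y\rangle]=0$ for all $u$. Differentiating (2.6) at $u=0$ turns this into

$$E\big[\langle u,\theta\rangle Q(X)-d^{-1/2}\langle u,m\rangle Q'(X)\big]=0 .$$

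Take $u=l-m$, then $u\perp m$, and use the symmetry of $\Pi_0$. We get

$$E(xP)^\flat(X)=0,\qquad E[P^\flat(X)\,v]=0,\qquad EP^\flat(X)=0 . \tag{3.7}$$

For a multi-index $\alpha$ with $|\alpha|\le2k$, let $\lambda_{j\alpha}$ be $\lambda_j$ with its terms of degree above $2k-|\alpha|$ deleted. Put $\varepsilon_{j\alpha}=E[\lambda_{j\alpha}^\flat(X)v^\alpha]$. Then

$$E[f^\flat(X)v^\alpha]=\sum_j\varepsilon_{j\alpha}f(x_j)\qquad\text{whenever }\deg f+|\alpha|\le2k . \tag{3.8}$$

For $|\alpha|\ge2$ this follows by truncating the identity $f=\sum_jf(x_j)\lambda_j$. For $|\alpha|\le1$ it follows from (3.7), as in Step 1. Moreover $\varepsilon_{j\alpha}\to\delta_{j0}\int v^\alpha d\gamma$.

The monomials are linearly independent on the unit ball. So there are bounded functions $g_\alpha$ with $\int g_\alpha v^{\alpha'}d\gamma=\delta_{\alpha\alpha'}$ for $|\alpha|,|\alpha'|\le2k$. Define

$$f_j=\delta_{j0}+\sum_\alpha\Big(\varepsilon_{j\alpha}-\delta_{j0}\int v^\alpha d\gamma\Big)g_\alpha,\qquad\Pi(dx,dv)=\operatorname{Re}\sum_j\varphi(x-x_j)f_j(v)\,dx\,\gamma(dv).$$

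The density of $\Pi$ with respect to $\varphi(x)dx\,\gamma(dv)$ tends to $1$ uniformly, so $\Pi$ is eventually positive. By (2.4) and (3.8) it has the moments of $\Pi_0$.

The right side of (2.6) equals $K(X,\langle u,m\rangle/\sqrt d)\,e^{i\langle u,Av\rangle}$. For fixed $v$, the density of $\Pi$ in $x$ is a combination of the $\varphi(x-x_j)$, since $\bar x_j=x_{-j}$. Hence (2.6) has mean zero by (2.4), and $\langle m,Y\rangle$ is Bayes for $\Pi$. $\diamond$

## 4 The Infinite Dimensional Case

Now let $H=L_2[0,1]$. A linear function that is continuous on $\Theta$ need not be of the form $\langle l,\cdot\rangle$; the value of $\theta$ at a point is the standard example. So (3.1) needs a substitute.

**Theorem 4.1** *Theorems 3.1 and 3.2 hold for model (1.1). If $L=\langle l,\cdot\rangle$, then (3.5) holds as well.*

**Proof:** Finite dimensionality entered only through (3.1), which remains true when $L=\langle l,\cdot\rangle$.

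In general, (2.2) with $t=0$ provides $l_n$ with $b(l_n)\to0$. Put $u_n=(l_n-m)/\sqrt d$ and $f_n(\theta)=\langle u_n,\theta\rangle-X$. Then $\sup_\Theta|f_n|\to0$. By (2.1), $Ef_n(\theta)^{2k}\to0$ uniformly on $\Gamma$. Also

$$\langle u_n,m\rangle/\sqrt d=1+f_n(\theta^*)/\beta\to1 .$$

For $u=tu_n$ and $|t|\le t^*$, the right side of (2.6) differs from $K(X,t)$ by at most a constant times

$$(1+|X|^{2k-1})\big(|f_n(\theta)|+|f_n(\theta^*)|\big).$$

By Hölder's inequality, the mean of this bound tends to zero uniformly on $\Gamma$.

In Step 4 we now obtain $EK(X,t)=0$ by letting $n\to\infty$. In Step 3 we use $u=u_n$, with $n$ so large that $E[U^{2k-1}g]\ge-EF_0(X)-\Delta/2$ on $\Gamma$. This adds $k\eta\Delta$ to the right side of (3.4). For small $\eta$ the maximal risk of $T$ is still below $R_L$. $\diamond$

This also settles the question for fixed signals, the setting of [8].

**Corollary 4.2** *For every $\Theta$ and $L$ as in Section 2 and every $k\ge2$,*

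$$\inf_T\sup_{\theta\in\Theta}E_\theta(L(\theta)-T)^{2k}<\inf_u\sup_{\theta\in\Theta}E_\theta(L(\theta)-\langle u,Y\rangle)^{2k}.$$

**Proof:** Take $\xi=\pm1$. The right side is $R_L$. The left side is at most $R_N$, since $\Gamma$ contains the point masses on $\Theta$. By Step 1, $\int(x^2-\beta^2)^2q=0$ and $\int q=1$. So $q$ takes negative values. $\diamond$

## 5 Linear versus Non-Linear Estimators near the Boundary

Let $k=2$ and $\delta=|\rho|-1>0$. Non-linear estimators now do better, but the gain vanishes to infinite order as $\delta\to0$.

**Theorem 5.1** *Let $\delta\to0$ while $w$ stays in a compact subset of $(1,\infty)$. Then, uniformly in $\Theta$, $L$ and $\kappa$,*

$$1-\frac{R_N}{R_L}\le\exp\Big(-\frac{3\pi^2}4\,\min(w,2)\,\frac{1+o(1)}\delta\Big). \tag{5.1}$$

*If $L=\langle l,\cdot\rangle$, then also*

$$1-\frac{R_N}{R_L}\ge\exp\Big(-\frac{3\pi^2}2\,\frac{w\|l-m\|^2}d\,\frac{1+o(1)}\delta\Big). \tag{5.2}$$

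For the unit ball, $w\|l-m\|^2/d=w/(w-1)$.

**Proof:** The quantities $\varepsilon$, $\beta$, $\sigma$, $\kappa$ are continuous functions of $(w,\rho)$, and $\beta$ stays away from zero. So the constants below are uniform. Put $\omega=\sqrt{3w}$. Let $\alpha_0=0$ if $\rho<0$ and $\alpha_0=\pi$ if $\rho>0$. By (3.6),

$$q(x)=(1-\varepsilon)\,\varphi(x)\big(1-|\rho|\cos(\omega x-\alpha_0)\big).$$

*Proof of (5.1).* We sample $q$ on a lattice that avoids its negative parts. Let $M$ be the largest integer with $|\rho|\cos(\pi/M)\le1$, and put $N=M-1\sim\pi/\sqrt{2\delta}$. Let $q_M$ give mass $2\pi q(x)/(M\omega)$ to each $x$ for which $\omega x-\alpha_0$ is an odd multiple of $\pi/M$. All these masses are non-negative.

If $f$ is a polynomial, or a polynomial times a normal density, Poisson's summation formula gives

$$\int f\,dq_M=\sum_n\gamma_n\int f(x)e^{in\omega x}\varphi(x)\,dx . \tag{5.3}$$

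The $\gamma_n$ are uniformly bounded and vanish for $2\le|n|<N$, and the terms with $|n|\le1$ add up to $\int fq$. So the moments of $q_M$ and $q$ up to order four differ by $O(N^4e^{-3wN^2/2})$.

Take $\zeta=CN^4e^{-3wN^2/2}$ with $C$ large. Complete $(1-\zeta)q_M$ to a probability by an atom at zero. If $x$ has this law, the law of $\theta_x$ belongs to $\Gamma$.

On this line $L(\theta_x)=\sqrt d\,wx$. The statistic $y=\langle m,Y\rangle/s\sim N(\sigma x,1)$ is sufficient, and the linear estimator is $\sqrt d\,\sigma y$. Let $\varphi_w$ be the $N(0,w)$ density, and put

$$J_j(y)=\frac1{\varphi_w(y)}\int(wx-\sigma y)^j\varphi(y-\sigma x)\,q_M(dx).$$

Under the prior $\varphi$, the posterior law of $x$ is $N(\sigma y/w,1/w)$. Therefore (5.3) gives

$$J_j(y)=(i\sqrt w)^j\sum_n\gamma_n\,He_j(n\sqrt3)\,e^{-3n^2/2}\,e^{in\omega\sigma y/w}.$$

Since $He_3$ vanishes at $0$ and $\pm\sqrt3$, we have, uniformly in $y$,

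$$|J_3|\le CN^3e^{-3N^2/2},\qquad J_2\ge(1-\varepsilon)w\big(1-2|\rho|e^{-3/2}\big)-o(1)\ge c .$$

Consider an estimator $\sqrt d\,(\sigma y+t(y))$. The elementary inequality $(v-t)^4\ge v^4-4tv^3+2t^2v^2$ bounds its $q_M$-integrated risk from below by

$$d^2\int(J_4-4tJ_3+2t^2J_2)\,\varphi_w\ \ge\ d^2\int\Big(J_4-\frac{2J_3^2}{J_2}\Big)\varphi_w .$$

Here $d^2\int J_4\varphi_w$ is the integrated risk of the linear estimator, which is $R_L(1+O(\zeta))$. Hence

$$1-\frac{R_N}{R_L}\le CN^6\big(e^{-3wN^2/2}+e^{-3N^2}\big),$$

and (5.1) follows.

*Proof of (5.2).* Fix $c_0>1$, and now let $N=\lceil c_0\pi/\sqrt{2\delta}\,\rceil$. We use the Fejér–Korovkin kernel

$$\Phi(\alpha)=\Big|\sum_{n=0}^N\phi_ne^{in\alpha}\Big|^2,\qquad\phi_n=\sqrt{\frac2{N+2}}\,\sin\frac{(n+1)\pi}{N+2}.$$

Write $[\,\cdot\,]$ for the average over the circle. Parseval's identity gives

$$[\Phi]=1,\qquad[\Phi\cos\alpha]=\cos\frac\pi{N+2},\qquad[\Phi\,(1-\cos\alpha)^2]=O(N^{-3}).$$

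For the last estimate, note that the second differences of $(\phi_n)$, extended by zero, are $O(N^{-3/2})$ at the two ends and $O(N^{-5/2})$ elsewhere.

Let $\vartheta$ be the density of $\omega Z-\alpha_0$ modulo $2\pi$ with respect to the uniform law. It is smooth, positive and even, so $\vartheta(\alpha)=\vartheta(0)+O(1-\cos\alpha)$. Consequently, for small $\delta$,

$$\int\Phi(\omega x-\alpha_0)\,q(x)\,dx=(1-\varepsilon)\,\vartheta(0)\Big(1-|\rho|\cos\frac\pi{N+2}\Big)+O(N^{-3})\le-c\delta,$$

where $c>0$ depends on $c_0$.

The function $\Phi(\omega x-\alpha_0)$ is a non-negative cosine polynomial, and the absolute values of its coefficients add up to at most $N+1$. After normalization it satisfies (3.3) with $t^*=N\omega$ and $\Delta\ge c\delta^{3/2}$. By (3.5),

$$1-\frac{R_N}{R_L}\ge c\,\delta^3\exp\Big(-\frac{3wN^2\|l-m\|^2}d\Big).$$

The Cauchy–Schwarz inequality gives $w\|l-m\|^2/d\ge w/(w-1)>1$, so the factor $c\delta^3$ is absorbed in the $o(1)$. Letting $c_0\to1$ gives (5.2). $\diamond$

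## 6 Examples

**Example 2.** Consider the initial value problem of [8, Example 4]. Here $\Theta$ consists of the functions $\theta(t)=x+t\varrho(t)$ with $|x|\le B$ and $|\varrho(t)|\le B$, where $B^2\ge18$, and $L(\theta)=x$.

For $x\ge0$ the member of least norm is $(x-Bt)_+$, with squared norm $x^3/(3B)$. So $L$ is continuous on $\Theta$, and

$$\Omega(t)=\min\{(3Bt^2)^{1/3},\,B\}.$$

By (2.2) and Lemma 2.1, the line $b+st$ touches $\Omega$ from above at $t=a$. Hence $as\le\frac23\Omega(a)$, and $w=\Omega(a)/b\le3$. Since $w=1+za^2$ and $z>1/3$, we get $a^2<6\le B^2/3$. The point of contact is therefore on the curved part of $\Omega$, and $w=3$ for every $\kappa$.

Eqs. (1.3) and (1.5) become

$$\kappa=6z^2-3z,\qquad\rho=\frac{(z-1)\,e^{9/2}}{1+8z}.$$

The linear estimator is thus exactly minimax if and only if

$$\frac{e^{9/2}-1}{e^{9/2}+8}\le z\le\frac{e^{9/2}+1}{e^{9/2}-8}.$$

In terms of $\kappa$ the endpoints are approximately $2.224$ and $4.060$. They do not depend on $B$.

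**Example 3.** In high dimensions the moment bounds can be realized by a set of fixed signals. Let $y\sim N(\theta,I_n)$, and estimate the whole vector $\theta$ with loss $n^{-1}\sum_i(T_i-\theta_i)^4$ over the convex body

$$\Theta_n=\Big\{\theta\in R^n:\ \frac1n\sum_i\theta_i^2\le a^2,\quad\frac1n\sum_i\theta_i^4\le\kappa a^4\Big\}.$$

Let $R_L$, $R_N$ and $\rho$ refer to the scalar problem $\Theta=[-a,a]$, $L(\theta)=\theta$, for which $\|\theta^*\|=a$.

**Theorem 6.1** *The ratio of the minimax risk over $\Theta_n$ to the linear minimax risk tends to $1$ as $n\to\infty$ if and only if $|\rho|\le1$.*

**Proof:** We follow the minimax Bayes method of [5], [11]. The maximal risk of $Ay$ is convex in the matrix $A$ and invariant under conjugation by signed permutations. By averaging, a multiple of the identity is optimal. For $n\ge\kappa$ some point of $\Theta_n$ satisfies both constraints with equality. So the linear minimax risk is $R_L$.

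The empirical law of the coordinates of any $\theta\in\Theta_n$ belongs to $\Gamma$. Applying a scalar estimator to each coordinate shows that the minimax risk is at most $R_N$. If $|\rho|>1$, this is less than $R_L$.

Let $|\rho|\le1$, and let $\Pi$ be the least favourable prior of Theorem 3.1. Draw the $\theta_i$ independently from $(1-\zeta)\Pi+\zeta\delta_0$, where $0<\zeta<1$. The Bayes risk is at least $(1-\zeta)R_L$, and the probability of $\Theta_n$ tends to $1$.

We may assume $n^{-1}\sum T_i^4\le16\kappa a^4$, since replacing any other value of $T$ by zero lowers the loss on $\Theta_n$. The loss then has second moment bounded uniformly in $n$. So the complement of $\Theta_n$ contributes $o(1)$ to the average risk, uniformly in $T$. The minimax risk is therefore at least $(1-\zeta)R_L-o(1)$. Now let $\zeta\to0$. $\diamond$

For $a=1$ the range of $\kappa$ is the interval found in Example 1.

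## 7 Summary

Under the moment bounds (2.1), the best linear estimator of $L(\theta)$ is minimax among all estimators exactly when the function $q$ in (3.2) is non-negative (Theorems 3.1 and 4.1). For quartic loss this is the inequality (1.5), expressed through the cubic equation of [8] with $1/3$ replaced by $\kappa/3$.

For fixed signals in $\Theta$, the linear minimax estimator of $L(\theta)$ can always be improved (Corollary 4.2). Exact minimaxity holds, however, on a neighbourhood of the Gaussian moments, even when all mixed moments are prescribed (Theorem 3.3). It also holds asymptotically on an explicit family of intersections of $\ell_2$ and $\ell_4$ balls (Theorem 6.1).

Just outside the region (1.5), the gain from non-linear estimators is smaller than every power of $\delta$. For $L=\langle l,\cdot\rangle$ with $\|l-m\|^2/d$ bounded, its logarithm is of exact order $-1/\delta$. The constants in (5.1) and (5.2) differ, and we have not determined the sharp one.
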